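\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rwc}{R^{\mathrm{wc}}_{T,\Gamma}}
\newcommand{\SWUCB}{\mathrm{SW\text{-}UCB}}

\title{The Exact Cost of Belief Inertia in Non-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case dynamic regret of sliding-window UCB with $K$
arms, horizon $T$, window $\tau$ and at most $\Gamma\geq1$ breakpoints.  It
equals
\[
 (1+o(1))\min\Bigl\{T,\;h_KT\sqrt{2\ln\tau/\tau}+\Gamma\tau\Bigr\}
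\]
as $K\ln\tau/\tau\to0$, uniformly in all parameters, where
$h_K\asymp\sqrt K$ is explicit.  The same expression is correct up to absolute
constants for every $K\leq\tau\leq T$.  The best window therefore has regret of
order $\min\{T,(K\Gamma\ln(KT/\Gamma))^{1/3}T^{2/3}\}$, and we find its
leading constant.  This sharpens the one-breakpoint lower bound of Mendelson
and Tadmor to an asymptotic equality and extends it to any number of
breakpoints.  We also show that the exponent $2/3$ depends neither on the UCB
index nor on the shape of the window.  For any nonincreasing weighting of past
observations, every policy that meets one weak condition on its response to
the weighted means has worst-case regret $\Omega(\Gamma^{1/3}T^{2/3})$.  This
covers windowed and discounted versions of UCB with any nonincreasing bonus,
KL-UCB, MOSS, $\epsilon$-greedy and Gaussian Thompson-type rules.  For fixed
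$K$ the bound is optimal up to a constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a piecewise-stationary bandit, a learner chooses among $K$ arms for $T$
rounds while the reward distributions change at most $\Gamma$ times.  Up to
logarithmic factors, the minimax regret against the best arm of each round is
$\sqrt{K\Gamma T}$~\citep{auer2002,zhou2020}.  A common way of handling
changes is to run a stationary algorithm on statistics that give less weight to
old observations.  Sliding-window UCB (SW-UCB) is the standard
example~\citep{garivier2011}.

\citet{mendelson2025} showed that SW-UCB does not attain the minimax rate.
For every window $K\leq\tau\leq T$, its worst-case regret with one breakpoint
satisfies
\begin{equation}\label{eq:MT}
 R^{\mathrm{wc}}_{T,1}(\SWUCB_\tau)
 \geq\frac1{20}\min\bigl\{T,(K\ln T)^{1/3}T^{2/3}\bigr\}.
\end{equation}
Their argument has two sides.  A short window cannot resolve a small gap.  A
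long window lets outdated observations steer the policy, an effect they call
\emph{belief inertia}.  They leave open the exact dependence on $K$, the
logarithmic factors, and the case of several breakpoints.  Their proof also
uses the particular index of SW-UCB, so it does not exclude a better rate from
another bonus, a randomized rule, or a smoother way of forgetting.

We answer these questions.  Define
\begin{equation}\label{eq:hK}
 \varphi_K(s):=\frac{(K-1)(1-1/s)}{\sqrt{K-1+s^2}},
 \qquad h_K:=\max_{s\geq1}\varphi_K(s).
\end{equation}
Our main result is that, as $K\ln\tau/\tau\to0$,
\begin{equation}\label{eq:intro-main}
 \Rwc(\SWUCB_\tau)
 =(1+o(1))\min\Bigl\{T,\;h_KT\sqrt{\tfrac{2\ln\tau}{\tau}}+\Gamma\tau\Bigr\}.
\end{equation}
The two costs add, and a single deterministic instance incurs both.  The term
$\Gamma\tau$ is the crudest possible estimate of the effect of the changes,
since it charges one unit of regret to every round whose window contains a
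breakpoint.  It turns out to be asymptotically exact, even with two arms.

Optimizing the window gives
\begin{equation}\label{eq:intro-tuned}
 \min_{\tau}\Rwc(\SWUCB_\tau)
 =(1+o(1))\Bigl(\frac92\,h_K^2\,\Gamma\ln\frac{KT^2}{\Gamma^2}\Bigr)^{1/3}T^{2/3}
\end{equation}
whenever the right-hand side is $o(T)$.  For two arms and one breakpoint, the
coefficient of $(\ln T)^{1/3}T^{2/3}$ is $(9h_2^2)^{1/3}\approx0.77$, while
\eqref{eq:MT} gives about $0.063$.

The paper makes three contributions.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
 \item We prove \eqref{eq:intro-main} and \eqref{eq:intro-tuned}, together with
 matching bounds up to absolute constants for all parameter values
 (Theorem~\ref{thm:exact} and Corollary~\ref{cor:tuned}).  Any
 non-anticipating tie-breaking rule is allowed.
 \item We prove an $\Omega(\Gamma^{1/3}T^{2/3})$ lower bound, valid from
 $\Gamma=1$ on, for every forgetting kernel and a broad class of possibly
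 randomized policies (Theorem~\ref{thm:general}).
 \item We show that the best rate in this class is
 $\Gamma^{1/3}T^{2/3}+\sqrt{K\Gamma T}$ up to logarithmic factors
 (Proposition~\ref{prop:companion}).  Thus the powers of $T$ and $\Gamma$ in
 \eqref{eq:intro-tuned} are forced on the whole class, but the factor
 $K^{1/3}$ is not.
\end{enumerate}

\section{Related work}\label{sec:related}

The closest work is \citet{mendelson2025}.  We take from it the plan of pairing
a stationary obstruction with an inertia obstruction, the small-gap instance
$(\Delta,0,\ldots,0)$, and the idea of locking the index onto an arm by raising
its reward.  Inequality~\eqref{eq:double-count} below is a weighted form of
their window count.  Their lock starts from exactly balanced counts and is
analyzed only until the first observation expires.  Ours works while the window
slides, and it ends in a state from which another lock can start.

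\citet{garivier2011} give gap-dependent guarantees for sliding-window and
discounted UCB.  \citet[Appendix~E]{russac2021} derive gap-free upper bounds
that scale as $\Gamma^{1/3}T^{2/3}$, and they note that a lower bound is
missing.  The same scaling appears in recent upper bounds for discounted
generalized linear bandits~\citep{lee2026}.  \citet{wei2021} analyze
sliding-window MOSS under a variation budget.  An upper bound with the order of
\eqref{eq:intro-main} follows from standard arguments of this kind.  What is
new on the upper side is the constant.

For full-history UCB on stationary instances, \citet{kalvit2021} obtain sharp
two-armed asymptotics from the deterministic allocation that equalizes the
indices.  \citet{han2024} develop this description for many arms.  The constant
$h_K$ comes from the same equalization.  We give a direct argument that applies
to moving windows and is uniform in $K$.

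\section{Model and notation}\label{sec:model}

Throughout, $2\leq K\leq T$ and $1\leq\Gamma\leq T$ are integers.  In round $t$
arm $i$ has a reward $X_i(t)\in[0,1]$ with mean $\mu_{i,t}$.  Rewards are
independent across rounds, and their distributions are fixed before play
begins.  A round whose distribution differs from that of the previous round is
a \emph{breakpoint}, and the breakpoints divide the horizon into
\emph{segments}.  We write $\mathcal E_{T,\Gamma}$ for the instances with at
most $\Gamma$ breakpoints.

A policy $\pi$ chooses $A_t$ using its past observations and its own
randomness, and then sees $X_{A_t}(t)$.  We set
\[
 R_T(\pi,\nu):=\E_\nu\sum_{t=1}^T\bigl(\max_i\mu_{i,t}-\mu_{A_t,t}\bigr),
 \qquad
 \Rwc(\pi):=\sup_{\nu\in\mathcal E_{T,\Gamma}}R_T(\pi,\nu).
\]
A \emph{mistake} is a round in which a suboptimal arm is selected.  The
constants hidden in $O$, $\Omega$ and $\asymp$ are absolute.

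\section{Organization}\label{sec:organization}

Section~\ref{sec:general} proves the lower bound for general forgetting
policies.  Section~\ref{sec:swucb}, which can be read independently, computes
the regret of SW-UCB.  Appendix~\ref{app:companion} proves the upper bound that
accompanies Section~\ref{sec:general}.

\section{General forgetting policies: belief inertia}\label{sec:general}

\subsection{Policies and result}

A \emph{kernel} is a sequence $w_1\geq w_2\geq\cdots\geq0$ with $w_1>0$.  It
may depend on $K$, $T$ and $\Gamma$.  In round $t$, the observation from round
$s<t$ has weight $w_{t-s}$.  Examples are the window $w_k=\ind\{k\leq\tau\}$,
exponential or polynomial discounting, and the full history $w_k=1$.  Put
$Z(k):=w_1+\cdots+w_k$, so that the total weight in round $t$ is $Z(t-1)$.

Call arm $i$ \emph{discredited} in round $t$ if both of the following hold:
\begin{itemize}[itemsep=1pt]
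 \item its observations carry more than half of the total weight;
 \item the remaining observations, pooled together, have either zero weight or
 a strictly larger weighted mean than those of arm $i$.
\end{itemize}
A policy is \emph{belief-driven} for the kernel $w$ if, given the past actions
and observations, it selects a discredited arm with probability at most $1/2$.
Nothing is required of it in other rounds.

If $i$ is discredited, then some other arm has either zero weight, or a smaller
weight and a larger weighted mean.  With the usual convention that arms of zero
weight are selected first, the following policies are therefore belief-driven.
\begin{itemize}[itemsep=1pt]
 \item Any policy that maximizes an index, common to all arms, which is
 strictly increasing in the weighted mean and nonincreasing in the weight.  The
 index may change from round to round.  This includes windowed or discounted
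 UCB with any multiplier, KL-UCB, MOSS and the greedy rule.
 \item $\epsilon$-greedy and softmax rules on the weighted means, with any
 schedule.
 \item Thompson-type rules that add independent symmetric noise, of any scale,
 to the weighted means and select the largest result.
\end{itemize}

\begin{theorem}[No kernel avoids the penalty]\label{thm:general}
For every kernel and every policy $\pi$ that is belief-driven for it,
\[
 \Rwc(\pi)\geq10^{-7}\,\Gamma^{1/3}T^{2/3}.
\]
\end{theorem}

We have not optimized the constant.  Both constructions in the proof use the
first $n\leq T$ rounds.  Write $Z:=Z(n)$, let $D$ be the expected number of
mistakes in these rounds, and let $B_t$ be the weight that earlier mistakes
carry in round $t$.  One mistake contributes at most $Z$ to $\sum_{t\leq n}B_t$,
so
\begin{equation}\label{eq:double-count}
 \sum_{t\leq n}\E B_t\leq ZD.
\end{equation}

\subsection{The noise obstruction}

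\paragraph{Proof intuition.}
A policy that rarely errs gives most of the weight to the optimal arm.  If the
gap is smaller than the fluctuation of a weighted mean, that arm is then
discredited in a constant fraction of the rounds.

\begin{proposition}\label{prop:noise}
Let $n\leq T$ be even and $Q:=\sum_{k\leq n}w_k^2$.  On some stationary
instance, every belief-driven policy has regret at least $n\sqrt Q/(21504\,Z)$.
\end{proposition}

\begin{proof}
Let $\Delta:=\sqrt Q/(24Z)\leq1/24$, and let $\xi_1,\xi_2,\ldots$ be
independent uniform signs.  Arm $1$ pays $1/2+\Delta+\xi_t/4$, and the other
arms pay $1/2$.  For $n/2<t\leq n$ define
\[
 Y_t:=\sum_{s<t}w_{t-s}\xi_s,
 \qquad
 V_t:=\sum_{s<t}w_{t-s}\xi_s\ind\{A_s\neq1\}.
\]
Since $w$ is nonincreasing, $Z(t-1)\geq Z/2$ and $\E Y_t^2\geq Q/2$.  Also
$\E Y_t^4\leq3(\E Y_t^2)^2$, so the Paley--Zygmund inequality gives
$\Prob(Y_t^2\geq Q/8)\geq3/16$.  By symmetry,
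$\Prob(Y_t\leq-\sqrt Q/3)\geq3/32$.  The terms of $V_t$ are martingale
differences, and therefore
\[
 \sum_t\E V_t^2=\sum_t\sum_{s<t}w_{t-s}^2\Prob(A_s\neq1)\leq QD.
\]

Suppose that $Y_t\leq-\sqrt Q/3$, $|V_t|<\sqrt Q/6$ and $B_t<Z/4$.  The weight
$N$ of arm $1$ then satisfies $Z(t-1)/2<N\leq Z$.  Its weighted mean is
\[
 \frac12+\Delta+\frac{Y_t-V_t}{4N}<\frac12+\Delta-\frac{\sqrt Q}{24Z}=\frac12.
\]
Thus arm $1$ is discredited, and round $t$ is a mistake with conditional
probability at least $1/2$.  Summing over $t$, and using Markov's inequality
and \eqref{eq:double-count}, gives
\[
 2D\geq\frac{3n}{64}-36D-4D.
\]
Hence $D\geq n/896$.  Each mistake costs $\Delta$.
\end{proof}

\subsection{The inertia obstruction}

\paragraph{Proof intuition.}
One arm pays well during occasional bursts, and a steady arm is optimal the
rest of the time.  After a burst, the steady arm regains a majority of the
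weight while the burst is still remembered.  It is then discredited, unless the
policy has diluted that memory by making many mistakes.

\begin{proposition}\label{prop:inertia}
Let $J,m,d$ be positive integers with $n:=8mJ\leq T$, $d\leq m$ and
$Z(d)\leq Z/128$.  On some deterministic instance with $2J-1$ breakpoints,
every belief-driven policy has regret at least $Jd/1032$.
\end{proposition}

\begin{proof}
Divide the first $n$ rounds into $J$ periods of length $8m$.  The first $m$
rounds of each period are \emph{burst} rounds, and all other rounds are
\emph{quiet}.  Arm $1$ always pays $1/2$.  Arm $2$ pays $1$ in burst rounds and
$0$ in quiet rounds.  Any further arms pay $0$.  Every mistake costs at least
$1/2$.  Let $G_t$ be the weight that burst rounds carry in round $t$, and let
$f_t:=G_t/Z(t-1)$.  These quantities do not depend on the policy.

\emph{Slow variation.}
Let $n/8<t\leq t'\leq t+d$.  Weights decrease with age, so
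$G_{t'}\leq G_t+Z(d)$, and the same holds for the weight of the quiet rounds.
Since $Z(t'-1)\geq Z(t-1)\geq Z/8$,
\begin{equation}\label{eq:slow}
 |f_{t'}-f_t|\leq Z(d)/Z(t-1)\leq1/16.
\end{equation}

\emph{Test rounds.}
Immediately after a burst, each earlier quiet stretch can be paired with the
more recent burst that follows it, so $f_t\geq1/8$.  Immediately after a period
ends, each burst can be paired with the more recent quiet stretch that follows
it, so $f_t\leq1/8$.  Every period therefore contains a quiet round $t^*$ with
$f_{t^*}\geq1/8\geq f_{t^*+1}$.

In each of the last $\lceil J/2\rceil$ periods, choose $d$ consecutive quiet
rounds containing such a $t^*$.  These \emph{test rounds} all come after round
$n/8$, and there are at least $Jd/2$ of them.  By \eqref{eq:slow}, each
satisfies $1/16\leq f_t\leq3/16$.  In particular $G_t\geq Z/128$.

\emph{Regret.}
Suppose that $B_t<Z/256$ in a test round, so that $B_t<G_t/2$.  Arm $1$ has
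weighted mean $1/2$ and weight at least $Z(t-1)-G_t-B_t>Z(t-1)/2$.  Among the
observations of the other arms, the ones have weight at least $G_t-B_t>B_t$,
and the zeros have weight at most $B_t$.  Their pooled mean exceeds $1/2$, so
the optimal arm $1$ is discredited.  Markov's inequality and
\eqref{eq:double-count} give $2D\geq Jd/2-256D$.  Hence $D\geq Jd/516$.
\end{proof}

\subsection{Proof of the general theorem and its sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $T<8$, the first round alone costs at least $1/2$ on some stationary
instance, which suffices.  Otherwise let
\[
 J:=\min\{\lceil\Gamma/2\rceil,\lfloor T/8\rfloor\},\qquad
 m:=\lfloor T/(8J)\rfloor,\qquad
 n:=8mJ,\qquad d:=\lceil m^{2/3}\rceil.
\]
Then $2J-1\leq\Gamma$ and $d\leq\min\{m,2m^{2/3}\}$.  Moreover
$J\geq\Gamma/16$ and $Jm\geq T/16$, so $Jm^{2/3}\geq\Gamma^{1/3}T^{2/3}/16$.

If $Z(d)\leq Z/128$, Proposition~\ref{prop:inertia} gives regret at least
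$Jm^{2/3}/1032$.  If $Z(d)>Z/128$, the Cauchy--Schwarz inequality gives
$\sqrt Q>Z/(128\sqrt d)$.  Proposition~\ref{prop:noise} then gives regret at
least
\[
 \frac{8mJ}{21504\cdot128\sqrt2\,m^{1/3}}\geq\frac{Jm^{2/3}}{5\cdot10^5}.
\]
Either bound proves the theorem.
\end{proof}

\citet{wei2021} show that sliding-window MOSS, with window
$\lceil K^{1/3}(T/V)^{2/3}\rceil$, has regret $O((KV)^{1/3}T^{2/3})$ whenever
$\sum_t\max_i|\mu_{i,t+1}-\mu_{i,t}|\leq V$.  Taking $V=\Gamma$ shows that
Theorem~\ref{thm:general} is tight up to a constant for each fixed $K$.  The
next result, proved in Appendix~\ref{app:companion}, treats growing $K$.

\begin{proposition}[Companion upper bound]\label{prop:companion}
For all $K,T,\Gamma$, some policy $\pi$ is belief-driven for a window kernel
and satisfies
\[
 \Rwc(\pi)=O\bigl((\Gamma\ln T)^{1/3}T^{2/3}+\sqrt{K\Gamma T\ln T}\bigr).
\]
\end{proposition}

When $K\geq3$ and $T$ exceeds a fixed multiple of $K\Gamma$, every policy has
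worst-case regret $\Omega(\sqrt{K\Gamma T})$~\citep{zhou2020}.  For $K=2$ this
term is dominated by the bound of Theorem~\ref{thm:general}.  For such $T$, the
best rate among belief-driven policies is therefore
$\Gamma^{1/3}T^{2/3}+\sqrt{K\Gamma T}$ up to logarithmic factors.  The policy
in Proposition~\ref{prop:companion} stores information besides its window.  We
do not know whether a plain index policy can also avoid the factor $K^{1/3}$.

\section{Sliding-window UCB}\label{sec:swucb}

\subsection{Algorithm and scope}

We use the same version of the algorithm as \citet{mendelson2025}.  Let
$K\leq\tau\leq T$.  The policy selects $A_t=t$ for $t\leq K$.  For $t>K$, let
$W_t:=\{\max\{1,t-\tau\},\ldots,t-1\}$.  Let $N_{i,t}$ and $S_{i,t}$ be the
number and the sum of the observations of arm $i$ in $W_t$.  The policy selects
an arm that maximizes
\[
 U_{i,t}:=\frac{S_{i,t}}{N_{i,t}}+\frac{a_t}{\sqrt{N_{i,t}}},
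 \qquad a_t:=\sqrt{2\ln\min\{\tau,t-1\}},
\]
where $U_{i,t}=+\infty$ if $N_{i,t}=0$.  Ties may be broken by any
non-anticipating, possibly randomized rule.

\subsection{Main result}

\begin{theorem}[Exact worst-case regret]\label{thm:exact}
With $h_K$ as in \eqref{eq:hK}, put
\[
 \boxed{\;\Phi:=\min\Bigl\{T,\;
 h_KT\sqrt{\tfrac{2\ln\tau}{\tau}}+\Gamma\tau\Bigr\}.\;}
\]
\begin{enumerate}[label=(\roman*),itemsep=2pt]
 \item $\Rwc(\SWUCB_\tau)\asymp\Phi$ for all $2\leq K\leq\tau\leq T$ and
 $1\leq\Gamma\leq T$.
 \item For every $\varepsilon>0$ there is $\delta>0$, depending only on
 $\varepsilon$, such that $K\ln\tau/\tau\leq\delta$ implies
 \[
  (1-\varepsilon)\Phi\leq\Rwc(\SWUCB_\tau)\leq(1+\varepsilon)\Phi.
 \]
\end{enumerate}
\end{theorem}

By (i), the regret is linear in $T$ when $K\ln\tau/\tau$ is bounded away from
zero.  Part (ii) therefore covers every regime in which SW-UCB has sublinear
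worst-case regret.

\begin{corollary}[The best window]\label{cor:tuned}
Let $\Lambda:=\ln(KT^2/\Gamma^2)$ and
$\Psi:=(\frac92h_K^2\Gamma\Lambda)^{1/3}T^{2/3}$.  For all $K,T,\Gamma$,
\[
 \min_{K\leq\tau\leq T}\Rwc(\SWUCB_\tau)\asymp\min\{T,\Psi\}
 \asymp\min\bigl\{T,(K\Gamma\ln(KT/\Gamma))^{1/3}T^{2/3}\bigr\}.
\]
If $\Psi/T\to0$, the minimum is $(1+o(1))\Psi$, and the window
$\lceil\Psi/(3\Gamma)\rceil$ attains it asymptotically.
\end{corollary}

\subsection{Proof intuition and proof map}

\paragraph{Proof intuition.}
On a stationary segment, SW-UCB divides each window among the arms so that
their indices are nearly equal.  The most expensive such division produces the
term with $h_K$.  To make a breakpoint cost a whole window, we give a reward
close to $1$ to a recently sampled arm and raise all other rewards slightly.
The small increase keeps the policy away from the good arm until most of that
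arm's observations have expired.  In the round in which the policy returns to
it, the next breakpoint moves the large reward elsewhere.  The policy never
observes the large reward, so the construction can be repeated.

\paragraph{Proof map.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
 \item Lemma~\ref{lem:ties} reduces the lower bound to one deterministic
 tie-breaking rule.
 \item Lemma~\ref{lem:lock} shows that a lock started in a \emph{ready} round
 lasts almost $\tau$ rounds and ends in another ready round.
 \item Lemma~\ref{lem:stationary} computes the stationary cost and finds ready
 rounds in stationary segments.
 \item Proposition~\ref{prop:lower} assembles these pieces into one instance.
 \item Proposition~\ref{prop:upper} gives a finite upper bound with the same
 leading terms.
\end{enumerate}

\subsection{Constants and tie-breaking}

We abbreviate
\[
 a:=\sqrt{2\ln\tau}>1,\qquad u:=a\sqrt{K/\tau},\qquad
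 \sigma:=h_Ka/\sqrt\tau,
\]
so that $\Phi=\min\{T,\sigma T+\Gamma\tau\}$.  Since
$\sqrt K/7\leq\varphi_K(2)\leq h_K\leq\sqrt K$,
\begin{equation}\label{eq:sigma}
 u/7\leq\sigma\leq u.
\end{equation}
Note also that $u\to0$ forces $\tau\to\infty$, and hence $a\to\infty$ and
$\sigma\tau\to\infty$.

\begin{lemma}[Removing ties]\label{lem:ties}
In each round $t>K$, at most one arm has count zero.  Moreover, let
$\nu\in\mathcal E_{T,\Gamma}$ be deterministic with rewards in $[0,1)$, and let
$R$ be the regret on $\nu$ when ties go to the smallest label.  Then
$\Rwc(\SWUCB_\tau)\geq R$ under every tie-breaking rule.
\end{lemma}

\begin{proof}
No count is zero in round $K+1$.  At most one observation expires per round,
and a unique arm of count zero is selected at once.  The first claim follows by
induction.

For the second claim, add $\zeta/i$ to every reward of arm $i$.  This creates
no breakpoint.  Along the original sequence of selections, it raises each
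finite index of arm $i$ by $\zeta/i$.  For small $\zeta>0$, the original
selection is then the unique maximizer in each of the rounds $K+1,\ldots,T$.
Every tie-breaking rule follows this sequence and has regret at least
$R-\zeta T$.  Let $\zeta\to0$.
\end{proof}

Until the end of Section~\ref{sec:lower}, rewards are deterministic and ties go
to the smallest label.  Then $A_t$ is a function of the rewards before round
$t$.  We may therefore define the rewards of round $t$ in terms of
$A_1,\ldots,A_t$ and still obtain an instance that is fixed in advance.  It is
convenient to let the policy run past round $T$ and to truncate afterwards.

\subsection{A renewable index lock}

\paragraph{Proof intuition.}
Consider $N_{j,t}U_{j,t}=S_{j,t}+a_t\sqrt{N_{j,t}}$.  Each selection of arm $j$
adds the new reward to this quantity and removes at most one old, smaller
reward.  The index of an unselected arm with at least $n$ observations grows by
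a factor of at most $1+1/n$ per round.  If the new reward is large compared
with the old ones, the selected arm stays ahead.

Fix $\rho\geq1$ and a positive integer $n$ with $r:=Kn\leq\tau$.  A round $t>r$
is \emph{ready} if $N_{A_t,t}\leq\rho n$ and some arm $i\neq A_t$ was selected
at least $n$ times in rounds $t-r,\ldots,t-1$.  We call such an arm a
\emph{target}.  Readiness depends only on the rewards before round $t$.

\begin{lemma}[Renewable lock]\label{lem:lock}
Let $t_0$ be ready with target $i$.  Suppose that $y\geq a/\sqrt n$, that every
observation in $W_{t_0}$ is at most $y$, and that $v:=8\rho y<1$.  From round
$t_0$ on, let every arm other than $i$ pay $v$.  Let $t_1$ be the first round
after $t_0$ in which $i$ is selected.  Then, whatever arm $i$ pays,
\[
 \tau-r<t_1-t_0\leq\tau,
\]
the round $t_1$ is ready, and every observation in $W_{t_1}$ is at most $v$.
\end{lemma}

\begin{proof}
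If arm $i$ is not selected in rounds $t_0,\ldots,t_0+\tau-1$, its count is zero
in round $t_0+\tau$.  Hence $t_1\leq t_0+\tau$ by Lemma~\ref{lem:ties}.

Call an arm $k\neq A_{t_0}$ \emph{dormant} in round $t\geq t_0$ if it was not
selected in rounds $t_0,\ldots,t-1$ and $N_{k,t}\geq n$.  We show by induction
that $A_t$ is not dormant for $t_0\leq t\leq t_1$.  This is true at $t_0$.
Assume it through round $t<t_1$, and put $j:=A_t\neq i$.  Let $k$ be dormant in
round $t+1$, and put $\ell:=U_{k,t}$.  It suffices to prove
$U_{j,t+1}>U_{k,t+1}$.

\emph{The dormant arm.}
In both rounds, arm $k$ has at least $n$ observations, each at most $y$.  Thus
$\ell\leq2y$ and $U_{k,t+1}\leq2y$.  If $t>\tau$, then $a_{t+1}=a_t$, so
$N_{k,t+1}U_{k,t+1}\leq N_{k,t}\,\ell\leq(N_{k,t+1}+1)\ell$.  If $t\leq\tau$,
no observation expires and $a_{t+1}/a_t\leq1+1/(t-1)\leq1+1/n$.  In both cases
$U_{k,t+1}\leq(1+1/n)\ell$, and therefore
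\begin{equation}\label{eq:dormant}
 U_{k,t+1}\leq\min\{2y,\;\ell+2y/n\}.
\end{equation}

\emph{The selected arm.}
Write $N:=N_{j,t}$ and $N':=N_{j,t+1}\in\{N,N+1\}$.  Since $j$ was selected,
$S_{j,t}+a_t\sqrt N\geq\ell N$; this also holds when $N=0$.  If $N'=N+1$, the
sum for arm $j$ increases by $v$.  If $N'=N$, an observation of $j$ from round
$t-\tau<t_0$ expires, and the sum increases by at least $v-y$.  In both cases,
\begin{equation}\label{eq:gain}
 N'(U_{j,t+1}-\ell)=S_{j,t+1}+a_{t+1}\sqrt{N'}-\ell N'
 \geq v-\max\{\ell,y\}\geq6\rho y.
\end{equation}

If $N'\leq2\rho n$, then \eqref{eq:gain} gives $U_{j,t+1}\geq\ell+3y/n$.
Suppose instead that $N'>2\rho n$.  At the first selection of $j$ from round
$t_0$ on, its count was at most $\rho n$.  This follows from readiness if
$j=A_{t_0}$, and from the induction hypothesis otherwise.  More than half of
its observations in $W_{t+1}$ therefore equal $v$, so
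$U_{j,t+1}\geq v/2\geq4y$.  Either bound exceeds the right-hand side of
\eqref{eq:dormant}, which completes the induction.

\emph{The end of the lock.}
Arm $i=A_{t_1}$ is not dormant in round $t_1$, so $N_{i,t_1}<n$.  For
$t_0\leq t\leq t_0+\tau-r$, the window contains rounds $t_0-r,\ldots,t_0-1$,
and so $N_{i,t}\geq n$.  Hence $t_1>t_0+\tau-r$.  Some arm was selected at
least $n$ times in the $r=Kn$ rounds before $t_1$.  These rounds lie in
$W_{t_1}$, so that arm is not $i$.  Thus $t_1$ is ready.  Finally, every reward
observed in rounds $t_0,\ldots,t_1-1$ equals $v$, and the older observations
are at most $y$.
\end{proof}

\subsection{The stationary obstruction}

\paragraph{Proof intuition.}
Give each arm the share of the window at which all indices would be equal.  An
arm above its share is never selected.  This limits the selections of the
optimal arm, and it also supplies the count bound needed for readiness.

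For $s\geq1$ put
\[
 x:=\frac{\tau}{K-1+s^2},\qquad \Delta:=\frac{a(1-1/s)}{\sqrt x}.
\]
Assume $\Delta<1$, and let $\nu_s$ be the reward vector $(\Delta,0,\ldots,0)$.
A round $t>\tau$ is \emph{settled} if the rewards equal $\nu_s$ throughout
$W_t$.

\begin{lemma}\label{lem:stationary}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
 \item Any $\tau$ consecutive settled rounds with rewards $\nu_s$ have total
 regret at least $\varphi_K(s)a\sqrt\tau-1$.
 \item If $\rho n\geq s^2\tau/K$, then any $\tau+1$ consecutive settled rounds
 include a ready round.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_1:=s^2x$ and $x_k:=x$ for $k\geq2$, so that $\sum_kx_k=\tau$.  In a
settled round, $U_{k,t}\geq a/\sqrt x$ holds exactly when $N_{k,t}\leq x_k$.
The counts also sum to $\tau$, so some arm satisfies this condition.  Hence so
does the selected arm:
\begin{equation}\label{eq:share}
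 N_{A_t,t}\leq x_{A_t}\leq s^2\tau/K.
\end{equation}

For (a), apply \eqref{eq:share} to the last selection of arm $1$ in the given
rounds, if there is one.  It shows that arm $1$ is selected at most $x_1+1$
times.  The regret is thus at least
$\Delta((K-1)x-1)\geq\varphi_K(s)a\sqrt\tau-1$.

For (b), suppose that none of the rounds is ready.  By \eqref{eq:share}, none
of them has a target.  In each such round $t$, arm $A_t$ therefore has at least
$r-(K-1)(n-1)\geq n+1$ of the preceding $r$ selections.  It would be a target
in round $t+1$ unless $A_{t+1}=A_t$.  So a single arm is selected in all
$\tau+1$ rounds.  In the last of them its index is finite and another index is
infinite, a contradiction.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

\paragraph{Proof intuition.}
Each lock multiplies the observed rewards by $8\rho$.  They start at order $u$,
so for small $u$ we can run many locks while they remain negligible.  An
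occasional return to $\nu_s$ resets them, using only a small fraction of the
time and of the breakpoints.

\begin{proposition}\label{prop:lower}
For every $\eta\in(0,1/10]$ there is $u_0(\eta)>0$ such that $u\leq u_0(\eta)$
implies $\Rwc(\SWUCB_\tau)\geq(1-7\eta)\Phi$.
\end{proposition}

\begin{proof}
\emph{Parameters.}
Let $s^*$ maximize $\varphi_K$, and set
\[
 s:=\min\{s^*,1/\eta\},\quad n:=\lceil\eta\tau/K\rceil,\quad
 \rho:=\eta^{-3},\quad y_0:=u/\eta,\quad m:=\lceil1/\eta\rceil.
\]
Then $\varphi_K(s)\geq(1-\eta)h_K$.  Indeed, if $s<s^*$, the numerator in
\eqref{eq:hK} is $(K-1)(1-\eta)$ and the denominator is smaller than at $s^*$.
Choose $u_0(\eta)$ so that $u\leq u_0(\eta)$ implies $(8\rho)^my_0\leq\eta$ and
$\sigma\tau\geq1/\eta$.  In particular $u\leq\eta^2$ and
$K/\tau\leq u^2\leq\eta$.  It follows that
\[
 r=Kn\leq2\eta\tau,\qquad \rho n\geq s^2\tau/K,\qquad
 a/\sqrt n\leq y_0,\qquad \Delta\leq su\leq y_0.
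\]

\emph{The attack.}
Start from a ready round whose window has all observations at most $y_0$.
Apply Lemma~\ref{lem:lock} $m$ times in succession, with
$y=y_0,8\rho y_0,\ldots,(8\rho)^{m-1}y_0$, each time letting the target pay
$1-\eta$.  Each \emph{lock} occupies the rounds $t_0,\ldots,t_1-1$ of the
lemma.  It lasts between $(1-2\eta)\tau$ and $\tau$ rounds, and each of these
rounds costs at least $1-2\eta$.

After $m$ locks perform a \emph{reset}: use the rewards $\nu_s$ until the next
round that is both settled and ready.  By Lemma~\ref{lem:stationary}(b), this
takes at most $2\tau$ rounds.  All observations in the window are then at most
$y_0$, so the cycle can start again.  Each lock or reset uses one breakpoint.
The attack ends after $\Gamma$ of these phases, and the rewards are not changed
afterwards.

The attack lasts at most $2\Gamma\tau$ rounds and contains at least
$(1-\eta)\Gamma$ locks.  If it ends within the horizon, its regret is at least
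\begin{equation}\label{eq:attack}
 (1-\eta)(1-2\eta)^2\Gamma\tau\geq(1-5\eta)\Gamma\tau.
\end{equation}
Each reset follows $m$ complete locks.  In any initial portion of the attack,
resets therefore occupy a fraction at most $2/(m(1-2\eta))\leq3\eta$ of the
rounds.

\emph{Case 1: $T\geq(2\Gamma+2)\tau$.}
Use $\nu_s$ from round $1$.  By Lemma~\ref{lem:stationary}(b), one of the
rounds $T-(2\Gamma+1)\tau+1,\ldots,T-2\Gamma\tau+1$ is ready.  Start the attack
there, so that it ends within the horizon.  Before it there are at least
$T/\tau-2\Gamma-3$ disjoint blocks of $\tau$ settled rounds.  By
Lemma~\ref{lem:stationary}(a), each costs at least
$(1-\eta)\sigma\tau-1\geq(1-2\eta)\sigma\tau$.  Since
$(2\Gamma+3)\sigma\tau\leq5u\Gamma\tau\leq\eta\Gamma\tau$, adding
\eqref{eq:attack} gives regret at least
\[
 (1-2\eta)\sigma T+(1-6\eta)\Gamma\tau.
\]

\emph{Case 2: $T<(2\Gamma+2)\tau$.}
Here $\sigma T\leq4u\Gamma\tau\leq\eta\Gamma\tau$.  Let all arms pay $0$ in the
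first $r$ rounds.  The policy always selects an arm of least count, so every
count equals $n$ in round $r+1$.  That round is ready, and we start the attack
there.  If the attack ends within the horizon, \eqref{eq:attack} gives regret
at least $(1-6\eta)(\sigma T+\Gamma\tau)$.  Otherwise all but at most
$r+3\eta T\leq5\eta T$ rounds belong to locks, and the regret is at least
$(1-5\eta)(1-2\eta)T\geq(1-7\eta)T$.

All rewards used lie in $[0,1)$, so Lemma~\ref{lem:ties} transfers these bounds
to every tie-breaking rule.
\end{proof}

\subsection{The finite upper bound}

\paragraph{Proof intuition.}
We now allow arbitrary reward distributions and tie-breaking.  In a block of
rounds, consider the smallest value taken by the largest index.  This level
defines an index-equalizing allocation.  Up to noise, the allocation has total
size at most $\tau$ and bounds the selections of every arm in the block.  The
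noise costs $O(\sqrt{K\tau})$, which is smaller than the main term by a factor
of order $\sqrt{\ln\tau}$.

\begin{lemma}[One stationary block]\label{lem:block}
Let $B$ consist of at most $\tau$ consecutive rounds after round $\tau$.
Suppose that $B$ and the $\tau$ rounds before it lie in one segment.  Then the
expected regret in $B$ is at most $\sigma\tau+111\sqrt{K\tau}$.
\end{lemma}

\begin{proof}
Let $I$ be the union of $B$ and the preceding $\tau$ rounds.  Write $\mu_i$ for
the means on $I$, label an optimal arm as $1$, and put $\Delta_i:=\mu_1-\mu_i$.

\emph{Noise.}
Define
\[
 M_i:=\max_{I'}\Bigl|\sum_{t\in I'}(X_i(t)-\mu_i)\ind\{A_t=i\}\Bigr|,
 \qquad M:=\Bigl(\sum_iM_i^2\Bigr)^{1/2},
\]
where $I'$ ranges over the subintervals of $I$.  Each $M_i$ is at most twice
the maximum modulus of a martingale, and reward variances are at most $1/4$.
Doob's inequality gives $\E M_i^2\leq4\sum_{t\in I}\Prob(A_t=i)$.  Hence
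$\E M\leq\sqrt{8\tau}$.

Let $G$ be the event that $U_{i,t}-\mu_i\geq a/(8\sqrt{N_{i,t}})$ whenever
$t\in B$ and $N_{i,t}\geq1$.  The observations behind any such index are the
first $k$ observations of arm $A_{t'}$ from round $t'$ on, for some $t'\in I$
and $k\leq\tau$.  For fixed $t'$, extend this sequence by fresh samples after
$I$ ends.  It is i.i.d.\ given the past and $A_{t'}$.  Hoeffding's inequality
and a union bound over $(t',k)$ give
\[
 \Prob(G^c)\leq2\tau^2\exp\bigl(-2(7a/8)^2\bigr)\leq2/\tau.
\]
So $G^c$ contributes at most $2$ to the expected regret.  We now work on $G$.

\emph{The allocation.}
Let $\lambda:=\min_{t\in B}\max_iU_{i,t}$.  If $\lambda=\infty$, no arm is
selected twice in $B$, and the regret is at most $K$.  Otherwise let
$N_1,\ldots,N_K\geq1$ be the counts in a round that attains the minimum.  They
sum to $\tau$.  On $G$ we have $\lambda-\mu_i\geq a/(8\sqrt{N_i})$, so the
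numbers $x_i:=a^2/(\lambda-\mu_i)^2$ satisfy
\[
 x_i\leq64N_i,\qquad x_i\leq x_1,\qquad
 \Delta_i=\frac a{\sqrt{x_i}}-\frac a{\sqrt{x_1}}.
\]
Every index in that round is at most $\lambda$.  Thus
$a\sqrt{N_i}-M_i\leq aN_i/\sqrt{x_i}$, or equivalently
$\sqrt{N_i}(\sqrt{x_i}-\sqrt{N_i})\leq M_i\sqrt{x_i}/a$.  Since
$\sqrt{x_i}\leq8\sqrt{N_i}$, this gives $x_i-N_i\leq72M_i\sqrt{N_i}/a$.  By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:total}
 \sum_ix_i\leq\tau+72M\sqrt\tau/a\leq(\sqrt\tau+36M/a)^2.
\end{equation}

\emph{The selections.}
Suppose arm $i$ is selected $k_i+1\geq2$ times in $B$.  At the last of these
selections its count is at least $k_i$ and its index is at least $\lambda$.
Hence $a/\sqrt{x_i}\leq M_i/k_i+a/\sqrt{k_i}$, that is,
$\sqrt{k_i}(\sqrt{k_i}-\sqrt{x_i})\leq M_i\sqrt{x_i}/a$.  It follows that
$k_i\leq x_i+2M_i\sqrt{x_i}/a$.  Since $\Delta_i\leq\min\{1,a/\sqrt{x_i}\}$,
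the regret in $B$ is at most
\begin{equation}\label{eq:block}
 K+\sum_ix_i\Delta_i+2\sum_iM_i.
\end{equation}

\emph{Regret.}
Let $\bar x$ be the average of $x_2,\ldots,x_K$, and let
$s:=\sqrt{x_1/\bar x}\geq1$.  By concavity of the square root and
\eqref{eq:total},
\[
 \sum_ix_i\Delta_i
 \leq a(K-1)\sqrt{\bar x}\,(1-1/s)
 =a\,\varphi_K(s)\Bigl(\sum_ix_i\Bigr)^{1/2}
 \leq\sigma\tau+36\sqrt K\,M.
\]
So \eqref{eq:block} is at most $K+\sigma\tau+38\sqrt KM$.  The expected regret
is therefore at most
$\sigma\tau+38\sqrt{8K\tau}+K+2\leq\sigma\tau+111\sqrt{K\tau}$.
\end{proof}

\begin{proposition}\label{prop:upper}
For all $K\leq\tau\leq T$,
\[
 \Rwc(\SWUCB_\tau)\leq\sigma T+\Gamma\tau+111\,T\sqrt{K/\tau}+6u\tau.
\]
\end{proposition}

\begin{proof}
Set aside the first $\tau$ rounds of each segment, or the whole segment if it
is shorter.  The rest of a segment of length $L$ splits into at most $L/\tau$
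blocks to which Lemma~\ref{lem:block} applies.  These blocks contribute at most
$\sigma T+111T\sqrt{K/\tau}$ in total.  The rounds set aside in segments other
than the first contribute at most $\Gamma\tau$.

It remains to treat the rounds $t\leq\tau$ of the first segment.  For $t>K$,
Hoeffding's inequality shows that every empirical mean is within its bonus of
the true mean, except with probability $2K(t-1)^{-3}\leq2(t-1)^{-2}$.  These
probabilities sum to at most $2$.  Outside the exceptional event, round $t$
costs at most $2a/\sqrt{N_{A_t,t}}$.  No observation has yet expired, so these
costs sum to at most $4a\sqrt{K\tau}$.  With the initialization, the total is
at most $K+2+4a\sqrt{K\tau}\leq6a\sqrt{K\tau}=6u\tau$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:sigma}, the last two terms in Proposition~\ref{prop:upper} satisfy
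\[
 111T\sqrt{K/\tau}\leq\frac{777}{a}\,\sigma T,
 \qquad 6u\tau\leq\min\{42\sigma T,\;6u\Gamma\tau\}.
\]
They are always $O(\sigma T+\Gamma\tau)$, and they are
$o(\sigma T+\Gamma\tau)$ uniformly as $u\to0$.  The regret never exceeds $T$,
so both upper bounds follow.

Proposition~\ref{prop:lower} gives the lower bound in (ii).  It also gives the
lower bound in (i) when $u\leq u_0(1/10)$.  For larger $u$ we use the explicit
piecewise lower bound of \citet[Section~6]{mendelson2025}.  For every
$K\leq\tau\leq T$, it shows that $R^{\mathrm{wc}}_{T,1}(\SWUCB_\tau)$ either
exceeds $T/20$ or is at least
\[
 \frac{3T}{43}\min\Bigl\{1,\;b\sqrt{2(K-1)\ln\tau/\tau}\Bigr\},
 \qquad\text{where } b>299/200.
\]
In both cases it is at least $(T/20)\min\{1,u\}$.  For $u>u_0(1/10)$ this is
$\Omega(T)$, and $T\geq\Phi$.
\end{proof}

\subsection{Tuning the window}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
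Put $H:=T/\Gamma$, $\theta:=\Psi/T$ and $\tau_*:=\Psi/(3\Gamma)$.  Then
\[
 \tau_*^3=h_K^2H^2\Lambda/6,\qquad \theta^3\asymp K\Lambda/H,\qquad
 \tau_*=\theta H/3\asymp K\Lambda/\theta^2.
\]
Suppose first that $\theta\to0$.  Then $\Lambda\to\infty$ and
$\ln\tau_*=(1+o(1))\Lambda/3$.  For any window with
$\ln\tau=(1+o(1))\Lambda/3$, substitution gives
\begin{equation}\label{eq:balance}
 \sigma T+\Gamma\tau
 =(1+o(1))\,\frac\Psi3\Bigl(2\sqrt{\tau_*/\tau}+\tau/\tau_*\Bigr).
\end{equation}
The window $\lceil\tau_*\rceil$ eventually lies in $[K,T]$ and has
$u=O(\theta)$.  By Theorem~\ref{thm:exact}(ii), its worst-case regret is
$(1+o(1))\Psi$.

An optimal window $\tau$ thus has regret $O(\theta T)$.  By
Theorem~\ref{thm:exact}(i), it satisfies $u=O(\theta)$ and $\tau=O(\tau_*)$.
Also $\tau\geq K/u^2=\Omega(\tau_*/\Lambda)$.  Hence \eqref{eq:balance} and
Theorem~\ref{thm:exact}(ii) apply to it.  Since $2/\sqrt z+z\geq3$ for $z>0$,
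its regret is at least $(1-o(1))\Psi$.  This proves the asymptotic statement,
and with it the order statement when $\theta$ is below some absolute constant
$\theta_0>0$.

Finally let $\theta\geq\theta_0$, and suppose that some window has worst-case
regret at most $\beta T$ with $\beta$ small.  Theorem~\ref{thm:exact}(i) gives
$u=O(\beta)$ and $\tau=O(\beta H)$, so $\max\{3,K\}\leq\tau\leq H$.  The
function $(\ln z)/z$ decreases for $z\geq3$, and therefore
\[
 \theta^3\asymp\frac{K\Lambda}H\leq\frac{3K\ln H}H\leq\frac{3K\ln\tau}\tau
 =O(\beta^2).
\]
So $\beta$ is bounded below by an absolute constant, as required.
\end{proof}

\appendix

\section{Companion upper bound: proof}\label{app:companion}

We use the following guarantee of \citet[Section~8]{auer2002}.  When tuned with
$T$ and $\Gamma$, EXP3.S has expected regret $O(\sqrt{K\Gamma T\ln(KT)})$
against any arm sequence with at most $\Gamma$ switches, on any fixed table of
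rewards in $[0,1]$.

\paragraph{Proof intuition.}
We follow EXP3.S, but half of the time we replace a discredited proposal by a
random one of the other selections in the window.  Those selections have the
larger pooled mean, so the replacement loses only an estimation error.  Pooling
makes this error independent of the number of arms.

\begin{proof}[Proof of Proposition~\ref{prop:companion}]
Use the window $\tau:=\lceil(T/\Gamma)^{2/3}(\ln T)^{1/3}\rceil\leq T$.  In
round $t$, draw a proposal $I_t$ from the current distribution of EXP3.S and
toss an independent fair coin.  On heads, select $I_t$ and update EXP3.S.  On
tails, make no update, and select $I_t$ unless it is discredited.  If it is
discredited, make a \emph{substitution}: select $A_s$, where $s$ is uniform
among the rounds of the window with $A_s\neq I_t$.  If there is no such round,
select any arm other than $I_t$.  At most one arm is discredited in a round,
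and it can be selected only on heads.  The policy is therefore belief-driven.

\emph{The proposals.}
Given the coins, EXP3.S faces an instance with at most $\Gamma$ breakpoints on
the rounds with heads.  We pad this instance with zero rewards to length $T$.
The expected regret of the proposals on those rounds is then
$O(\sqrt{K\Gamma T\ln T})$, because $K\leq T$.  The coin of round $t$ is
independent of $I_t$, so the expected regret of all proposals is twice as
large.

\emph{The substitutions.}
The first $\tau$ rounds of the segments contribute at most $(\Gamma+1)\tau$.
Consider any other round $t$, so that its window is full and lies in the
current segment.  For an arm $i$, let $k_i$ be the number of rounds in the
window in which another arm was selected.  Apply the Azuma--Hoeffding
inequality to the centered observations of arm $i$, and separately to those of
the other arms taken in order of time.  A union bound over $i$ and the sample
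sizes shows that, with probability at least $1-1/T$, each such group of
$k\geq1$ centered observations has average $O(\sqrt{\ln T/k})$ in absolute
value.  This event is determined before round $t$, and its failures contribute
at most $1$ in total.

On this event, suppose that $i$ is discredited and $k_i\geq1$.  Arm $i$ has
more than $k_i$ observations, and its empirical mean is below the pooled mean
of the others.  The conditional expected extra cost of a substitution is
therefore
\[
 \mu_{i,t}-\frac1{k_i}\sum_{t-\tau\leq s<t,\;A_s\neq i}\mu_{A_s,t}
 =O\Bigl(\sqrt{\frac{\ln T}{k_i+1}}\Bigr).
\]
The bound on the right also holds for $k_i=0$, since the cost is at most $1$.

Divide the horizon into $\lceil T/\tau\rceil$ blocks of at most $\tau$ rounds.
At most three arms are discredited in the full-window rounds of a block,
because each occupies more than $\tau/2$ of the same $2\tau$ rounds.  At the
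$j$th substitution for arm $i$ within a block, $k_i\geq j-1$.  Each block thus
contributes $O(\sum_{j\leq\tau}\sqrt{\ln T/j})=O(\sqrt{\tau\ln T})$.  The total
expected regret is
\[
 O\bigl(\sqrt{K\Gamma T\ln T}+\Gamma\tau+T\sqrt{\ln T/\tau}\bigr),
\]
and the choice of $\tau$ gives the claim.
\end{proof}

\end{document}
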